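\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{polyrule}{Rule}[section]
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Linear vertex-kernels for simply characterized\\
dense ranking $r$-CSPs, without sunflowers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A dense ranking $r$-CSP places a constraint on the order of every
$r$ vertices, and asks for a ranking that violates at most $k$ constraints.
Perez proved that such a problem has a kernel with at most
$(q+1)(l_r-r)k+l_r$ vertices if it is \emph{$l_r$-simply characterized} and
has a $q$-approximation algorithm. We prove this theorem by a single
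vertex-deletion argument, with no sunflowers and no editing of constraints.
Under the same hypotheses, the argument gives the bound $(q+1)k+l_r-2$.
For fixed $r\ge3$, we also give direct proofs of kernels with $2k+O(r)$
vertices for \textsc{$r$-Dense Betweenness}, \textsc{$r$-Dense Transitive
Feedback Arc Set} and \textsc{$r$-Dense Feedback Arc Set}, and we shorten the
analysis of Perez's $5$-approximation for the last problem.
\end{abstract}

\section*{Introduction}

Kernelization measures how far an instance of a hard problem can be shrunk by
preprocessing. A \emph{kernel with $g(k)$ vertices} takes an instance with
parameter $k$ and, in polynomial time, returns an equivalent instance with at
most $g(k)$ vertices and parameter at most $k$. It may also answer the
instance outright. As usual, this stands for returning a fixed trivial
\textsc{Yes}- or \textsc{No}-instance, whose constant size is disregarded.

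We are concerned with \emph{dense ranking $r$-CSPs}. Here each set of $r$
vertices allows only some of its orderings, and one looks for an ordering of
all the vertices that violates at most $k$ of these constraints. The standard
examples are \textsc{Feedback Arc Set in Tournaments} ($r=2$) and
\textsc{Dense Betweenness} ($r=3$).

\medskip
\noindent\textbf{Related results.}
Bessy et al.~\cite{BFG} used an approximate solution to obtain a kernel with
$(2+\epsilon)k$ vertices for \textsc{Feedback Arc Set in Tournaments}. Paul,
Perez and Thomass\'e~\cite{PPT} obtained $5k$ vertices for \textsc{Dense
Betweenness} by conflict packing and a sunflower rule.
Perez~\cite[Theorem~2.7]{Per} then proved a general theorem: an $l_r$-simply
characterized dense ranking $r$-CSP with a $q$-approximation algorithm has a
kernel with at most $(q+1)(l_r-r)k+l_r$ vertices. His proof is the only one we
know of. It recasts the problem as one of editing constraints, and shows that
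the center of a large sunflower of conflicts has to be edited. It then
determines the correct edit for a special kind of sunflower, constructs such
sunflowers from an approximate ranking, and iterates the resulting reduction
rule. His applications of the theorem rely on the approximation schemes of
Karpinski and Schudy~\cite{KS}.

\medskip
\noindent\textbf{Our results.}
We give a simpler proof of Perez's theorem (Section~\ref{sec:general}). It
compares the approximate ranking directly with a hypothetical better one, by
deleting vertices until a single violated constraint is left. Removing one
element from each unwanted set is the familiar alteration
argument~\cite[Chapter~3]{AS}, and here it replaces all the steps listed
above. It also spends one vertex on each violated constraint, where a sunflower
spends a petal of $l_r-r$ vertices. The factor $l_r-r$ therefore drops out of
the bound. The notion of simple characterization, and the first step of
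comparing the approximate cost with $k$ and $qk$, come from~\cite{Per}.

Section~\ref{sec:ranking} is independent of this proof. It treats the concrete
problems of~\cite{Per}, for fixed $r\ge3$, by counting arguments that use no
approximation algorithm. The resulting numbers of vertices are as follows.
\begin{center}
\begin{tabular}{lll}
Problem & Perez~\cite{Per} & This paper\\ \hline
\textsc{Dense Betweenness} & $(2+\epsilon)k+4$ & $2k+2$\\
\textsc{$r$-Dense Betweenness} & $(2+\epsilon)rk+2r$ & $2k+2r-4$\\
\textsc{$r$-Dense Transitive Feedback Arc Set} & $(2+\epsilon)k+r+1$ & $2k+r-1$\\
\textsc{$r$-Dense Feedback Arc Set} & $6k+r$ & $2k+r-1$
\end{tabular}
\end{center}
These arguments let the correct constraints outvote the few wrong ones, an idea
known from quartet cleaning in phylogenetics~\cite{BJKLW}. We also reprove the
$5$-approximation of~\cite{Per} for the last problem. Like Perez, we follow the
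outline of Coppersmith, Fleischer and Rudra~\cite{CFR}. For its main step we
adapt the charging of inversions due to Diaconis and Graham~\cite{DG}.

\section{Preliminaries}

The arity $r\ge2$ is fixed. An instance of a dense ranking $r$-CSP has a set
$V$ of $n$ vertices and a parameter $k\in\mathbb N$. Every $r$-subset
$S\subseteq V$ comes with a list of allowed orderings, and is called a
\emph{constraint}. A \emph{ranking} is a bijection
$\sigma:V\to\{1,\dots,n\}$. It \emph{satisfies} $S$ if it induces an allowed
ordering on $S$, and \emph{violates} $S$ otherwise. We write
$\mathcal B_\sigma$ for the set of constraints violated by $\sigma$, and put
$b_\sigma=|\mathcal B_\sigma|$. A \emph{solution} is a ranking $\tau$ with
$b_\tau\le k$, and the question is whether one exists.

A \emph{$q$-approximation algorithm} finds in polynomial time a ranking
$\sigma$ with $b_\sigma\le q\,b_\tau$ for all rankings $\tau$. A set
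$C\subseteq V$ is a \emph{conflict} if every ranking violates some constraint
contained in $C$.

Section~\ref{sec:ranking} deals with the following three problems.
\begin{itemize}
\item \textsc{$r$-Dense Betweenness} ($r$-BIT). Two vertices of each constraint
$S$ are \emph{selected}. They must be the \emph{ends} of $S$, that is, its
first and last vertices in either order. The case $r=3$ is \textsc{Dense
Betweenness}.
\item \textsc{$r$-Dense Transitive Feedback Arc Set} ($r$-TFAST). Each
constraint allows exactly one ordering. Such constraints are called
\emph{strongly fragile} in~\cite{Per}.
\item \textsc{$r$-Dense Feedback Arc Set} ($r$-FAST). One vertex of each
constraint $S$ is \emph{selected}, and it must be the last vertex of $S$.
\end{itemize}

\section{Simple characterization and vertex deletion}
\label{sec:general}

This section contains the whole proof of the main theorem.

\begin{definition}[Simple characterization~\cite{Per}]
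Let $l_r\ge r$ be an integer. A dense ranking $r$-CSP is \emph{$l_r$-simply
characterized} if, in every instance, a set $C$ of $l_r$ vertices is a conflict
whenever some ranking violates exactly one constraint contained in $C$.
\end{definition}

\begin{lemma}
\label{lem:two}
Let $\sigma$ and $\tau$ be rankings of an instance of an $l_r$-simply
characterized dense ranking $r$-CSP. If $b_\tau<b_\sigma$, then
$n\le b_\sigma+b_\tau+l_r-2$.
\end{lemma}

\begin{proof}
Choose $S\in\mathcal B_\sigma\setminus\mathcal B_\tau$. Every other constraint
$T\in\mathcal B_\sigma\cup\mathcal B_\tau$ has a vertex outside $S$, since
$|T|=|S|$. Pick one such vertex for each $T$, and delete the picked vertices.
There are at most $b_\sigma+b_\tau-1$ of them.

Suppose that at least $l_r$ vertices remain, and let $C\supseteq S$ consist of
$l_r$ of them. The only member of $\mathcal B_\sigma\cup\mathcal B_\tau$
contained in $C$ is $S$. So $\sigma$ violates exactly one constraint in $C$,
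which makes $C$ a conflict. But $\tau$ violates none, a contradiction. Hence at
most $l_r-1$ vertices remain.
\end{proof}

\begin{theorem}
\label{thm:main}
Every $l_r$-simply characterized dense ranking $r$-CSP with a $q$-approximation
algorithm has a kernel with at most $(q+1)k+l_r-2$ vertices. If $l_r=r$, every
instance can be answered in polynomial time.
\end{theorem}

\begin{proof}
Compute a $q$-approximate ranking $\sigma$. Answer \textsc{Yes} if
$b_\sigma\le k$, and \textsc{No} if $b_\sigma>qk$. Otherwise, any solution
$\tau$ satisfies $b_\tau\le k<b_\sigma\le qk$, so by Lemma~\ref{lem:two} a
solution can exist only if $n\le(q+1)k+l_r-2$. Return the instance unchanged if
this inequality holds, and answer \textsc{No} if it fails.

If $l_r=r$, a constraint violated by one ranking is a conflict, and so is
violated by all rankings. It is then enough to test a single ranking.
\end{proof}

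Perez's bound $(q+1)(l_r-r)k+l_r$ follows from the first statement when
$l_r>r$, and from the second when $l_r=r$.

Lemma~\ref{lem:two} is tight for \textsc{Dense Betweenness}, which is
$4$-simply characterized~\cite{PPT,Per}. Take an instance with $n\ge3$ and
$b_\tau=0$, and obtain $\sigma$ by exchanging two consecutive vertices of
$\tau$. The violated triples are those containing both vertices, so
$b_\sigma=n-2$.

\section{Direct proofs for several ranking $r$-CSPs}
\label{sec:ranking}

Throughout this section we assume $r\ge3$.

\subsection{\textsc{$r$-Dense Betweenness}}

We show that, in a large instance, a solution can be rebuilt greedily from its
first vertex.

\begin{observation}
\label{obs:meet}
If $X$ and $Y$ are disjoint and non-empty, then at least $|X|+|Y|-r+2$ of the
$(r-1)$-subsets of $X\cup Y$ meet both $X$ and $Y$.
\end{observation}

\begin{proof}
For $r=3$ there are $|X||Y|\ge|X|+|Y|-1$ such subsets. For $r\ge4$ we may
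assume that the bound is positive. Fix an $(r-2)$-subset meeting both $X$ and
$Y$, and add any other element.
\end{proof}

Let $P\subseteq V$ and $v\in V\setminus P$. Call a constraint $S\ni v$
\emph{one-sided} if $S\setminus\{v\}$ is contained in $P$ or disjoint from $P$.
Let $e(P,v)$ count the constraints $S\ni v$ for which exactly one of the
statements ``$S$ is one-sided'' and ``$v$ is selected in $S$'' is true.

\begin{lemma}
\label{lem:next}
Let $\tau$ be a solution of an instance of $r$-BIT with $n>2k+2r-4$. Let $P$ be
a non-empty initial segment of $\tau$, and let $v\notin P$. Then $e(P,v)\le k$
if and only if $v$ immediately follows $P$ in $\tau$.
\end{lemma}

\begin{proof}
In a constraint satisfied by $\tau$, the selected vertices are the ends under
$\tau$. If $v$ immediately follows $P$, then $v$ is an end of $S$ exactly when
$S$ is one-sided. So $e(P,v)$ counts only constraints violated by $\tau$, and
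$e(P,v)\le k$.

Otherwise, let $X\ne\emptyset$ be the set of vertices between $P$ and $v$, and
let $Y$ be the set of vertices after $v$. Consider the constraints
$S=Q\cup\{v\}$ of the following two disjoint kinds.
\begin{itemize}
\item $Q\subseteq P\cup X$ meets both $P$ and $X$. Then $v$ is an end of $S$,
but $S$ is not one-sided.
\item $Q\subseteq X\cup Y$ meets both $X$ and $Y$. Then $S$ is one-sided, but
$v$ is not an end of $S$.
\end{itemize}
Each of them is counted by $e(P,v)$ unless $\tau$ violates it. By
Observation~\ref{obs:meet}, their number is at least
$|P|+2|X|+|Y|-2r+4$ if $Y\neq\emptyset$, and at least $n-r+1$ if
$Y=\emptyset$. Both quantities are at least $n-2r+4>2k$, so $e(P,v)>k$.
\end{proof}

\begin{theorem}
For $r\ge3$, $r$-BIT has a kernel with at most $2k+2r-4$ vertices.
\end{theorem}

\begin{proof}
If $n\le2k+2r-4$, return the instance. Otherwise, for each choice of a first
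vertex, build a ranking by repeatedly appending to the current segment $P$ a
vertex $v$ that minimizes $e(P,v)$. By Lemma~\ref{lem:next}, every solution is
among these $n$ rankings, so testing them answers the instance.
\end{proof}

\subsection{\textsc{$r$-Dense Transitive Feedback Arc Set}}

The two remaining kernels rest on the following count.

\begin{observation}
\label{obs:pair}
If $n>2k+r-1$, then any two vertices lie together in more than $2k$
constraints.
\end{observation}

\begin{proof}
Fix $r-1$ vertices including the given two. They lie in $n-r+1>2k$ constraints.
\end{proof}

\begin{theorem}
For $r\ge3$, $r$-TFAST has a kernel with at most $2k+r-1$ vertices.
\end{theorem}

\begin{proof}
If $n\le2k+r-1$, return the instance. Otherwise, by
Observation~\ref{obs:pair}, a solution must order each pair of vertices as a
strict majority of the constraints containing that pair do. Answer
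\textsc{Yes} if these majorities define a ranking with at most $k$ violated
constraints, and \textsc{No} if they do not.
\end{proof}

\subsection{\textsc{$r$-Dense Feedback Arc Set}}

This problem is not simply characterized~\cite{Per}, so
Theorem~\ref{thm:main} does not cover it. Perez derives its kernel from a
$5$-approximation. We prove the two results independently of each other.

\subsubsection{Approximation algorithm}

The \emph{in-degree} $d(v)$ is the number of constraints that select $v$. For a
ranking $\rho$, let $\lambda_\rho(v)=\binom{\rho(v)-1}{r-1}$ be the number of
constraints whose last vertex under $\rho$ is $v$. We regard $d$ and
$\lambda_\rho$ as vectors indexed by $V$, and write $\|\cdot\|$ for the
$\ell_1$-norm.

\begin{lemma}
\label{lem:dg}
For any rankings $\sigma$ and $\tau$, at most $\|\lambda_\sigma-\lambda_\tau\|$
constraints have different last vertices under $\sigma$ and $\tau$.
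\end{lemma}

\begin{proof}
Let $S$ have last vertex $u$ under $\sigma$ and $v\ne u$ under $\tau$. If
$\sigma(u)\le\tau(v)$, charge $S$ to $v$. In this case
$\sigma(v)<\sigma(u)\le\tau(v)$, and $\sigma(S\setminus\{v\})$ is an
$(r-1)$-subset of $\{1,\dots,\tau(v)\}\setminus\{\sigma(v)\}$ that is not
contained in $\{1,\dots,\sigma(v)-1\}$. Together with $v$, this subset
determines $S$. So $v$ receives at most
\[
\binom{\tau(v)-1}{r-1}-\binom{\sigma(v)-1}{r-1}
=\lambda_\tau(v)-\lambda_\sigma(v)
\]
charges of this kind. If $\sigma(u)>\tau(v)$, charge $S$ to $u$. Symmetrically,
$\tau(u)<\sigma(u)$, and $u$ receives at most
$\lambda_\sigma(u)-\lambda_\tau(u)$ charges of this second kind. No vertex $w$
receives both kinds, since they require opposite signs of $\tau(w)-\sigma(w)$.
Summing over the vertices proves the lemma.
\end{proof}

\begin{theorem}[Perez~\cite{Per}]
Ranking the vertices by non-decreasing in-degree is a $5$-approximation
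algorithm for $r$-FAST.
\end{theorem}

\begin{proof}
Let $\sigma$ be such a ranking, and let $\tau$ be any ranking. Each constraint
contributes a unit vector to $d$ and a unit vector to $\lambda_\tau$, and the
two coincide if $\tau$ satisfies it. Hence $\|\lambda_\tau-d\|\le2b_\tau$.

Transform $\tau$ into $\sigma$ by repeatedly exchanging two consecutive
vertices that $\sigma$ orders the other way. For $x\le x'$ and $y\le y'$ we
have $|x-y|+|x'-y'|\le|x-y'|+|x'-y|$, so no exchange increases the value
$\|\lambda_\rho-d\|$ of the current ranking $\rho$. Thus
$\|\lambda_\sigma-d\|\le\|\lambda_\tau-d\|$.

A constraint of $\mathcal B_\sigma\setminus\mathcal B_\tau$ has different last
vertices under $\sigma$ and $\tau$. Lemma~\ref{lem:dg} therefore gives
\[
b_\sigma-b_\tau\le\|\lambda_\sigma-\lambda_\tau\|
\le\|\lambda_\sigma-d\|+\|\lambda_\tau-d\|\le4b_\tau.\qedhere
\]
\end{proof}

\subsubsection{Kernelization algorithm}

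Let $m(v)$ be the number of constraints that contain $v$ but do not select it.

\begin{polyrule}
\label{rule:last}
Suppose that $n>2k+r-1$. If some vertex $v$ has $m(v)\le k$, delete $v$ with
the constraints containing it, and decrease $k$ by $m(v)$. If there is no such
vertex, answer \textsc{No}.
\end{polyrule}

\begin{theorem}
For $r\ge3$, $r$-FAST has a kernel with at most $2k+r-1$ vertices.
\end{theorem}

\begin{proof}
Applying Rule~\ref{rule:last} as long as possible takes polynomial time and
gives the bound, so we only need to check that the rule is sound. Suppose that
$n>2k+r-1$, and let $z$ be the last vertex of a solution. Then $m(z)\le k$. By
Observation~\ref{obs:pair}, any other vertex $w$ shares more than $2k$
constraints with $z$. All but at most $k$ of them select $z$, so $m(w)>k$.

Hence the answer \textsc{No} is correct, and if the rule deletes $v$, then
every solution ends with $v$. A ranking that ends with $v$ violates exactly
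$m(v)$ constraints containing $v$. It is therefore a solution if and only if it
violates at most $k-m(v)$ constraints inside $V\setminus\{v\}$.
\end{proof}

\section{Conclusion}

Perez's theorem comes down to one fact: in a simply characterized problem, two
rankings whose costs sum to less than $n-l_r+2$ have the same cost. On a
\textsc{Yes}-instance with more than $(q+1)k+l_r-2$ vertices, a $q$-approximate
ranking is thus already optimal. For the three problems of
Section~\ref{sec:ranking}, counting suffices and the kernels need no
approximation algorithm. It would be interesting to find a general condition on
the constraints under which the approximation hypothesis can be removed from
Theorem~\ref{thm:main}.

\end{document}
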